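# The Cost of Inexact Null Steps in the GGM Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Kiwiel has extended the bundle method of Gaudioso, Giallombardo and Miglionico (GGM) to general partially inexact oracles, removed its bundle resets and proposed a modified target level. We determine, up to logarithmic factors, the worst-case number of oracle calls of these methods on Lipschitz convex functions. We assume exact initialization, small tolerances and a large enough initial stepsize. Let $B$ be the ratio of the initial gap to the value tolerance, and $\chi$ that of the Lipschitz constant to the subgradient tolerance. The original method needs $B\chi^5$ calls, against $B\chi^3$ with an exact oracle. Kiwiel's version needs $B\chi^4$ calls in its worst admissible implementation, already in four variables, and his level lowers this to $B\chi^3$. Making both changes in the original method gives $B\chi^2$. We also find the sharp bound on the asymptotic rate of decrease of the objective under which every implementation terminates.

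**Keywords** Nondifferentiable optimization · Bundle methods · Inexact oracles · Lower complexity bounds

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and let $C\subset\mathbb R^n$ be closed and convex. Our subject is the problem
$$f_*:=\inf\{f(u):u\in C\}.\tag{1.1}$$
An affine minorant of $f$ is called a *cut*. Given a point $u$ and a level $\lambda$, a *partially inexact oracle* [5] returns a cut $l$ such that
$$l(u)>\lambda\quad\text{or}\quad l(u)=f(u).\tag{1.2}$$
For instance, if $f$ is a maximum of finitely many pieces, the oracle may scan them in any order and quit at the first one that exceeds $\lambda$.

The GGM method [3] was designed for such finite min-max problems. It sets $\lambda$ slightly above the value of its cutting-plane model, and it stops at a point $\hat u$ with a vector $p$ such that
$$|p|\le\tau_p,\qquad f(u)\ge f(\hat u)-\tau_\epsilon+\langle p,u-\hat u\rangle\quad\text{for all }u\in C.\tag{1.3}$$
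Kiwiel [5, Thm. 6.6] proved finite termination for locally bounded oracles in two cases: when (1.1) has a solution, and when $f_*$ is finite and the subgradients at the stability centers are bounded. He also showed that the bundle resets of [3] are unnecessary, and he raised the level to shorten the long runs of null steps seen in his experiments. His theorems give the same guarantee with and without these changes. We quantify what the changes achieve.

First, we show how far the termination theorem extends. With exact initialization, it suffices that $f(u)+s|u|$ be bounded below on $C$ for some $s<\sqrt{\bar\kappa}\,\tau_p$, where $\bar\kappa$ is the descent coefficient of the method. The constant $\sqrt{\bar\kappa}$ cannot be increased (Theorem 3.1).

Second, we find the worst-case number of oracle calls. Suppose that $f$ is $G$-Lipschitz and that the starting point has gap at most $\Delta$. Let $t_{\max}$ be the initial stepsize and $\sigma$ the stepsize reduction factor. Put
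$$B:=\frac{\Delta}{\tau_\epsilon},\qquad \chi:=\frac G{\tau_p},\qquad \Lambda:=2+\log_\sigma\frac{t_{\max}G\tau_p}{\tau_\epsilon}.\tag{1.4}$$
For exact initialization and large enough $B$, $\chi$ and $t_{\max}\tau_p^2/\tau_\epsilon$, the worst cases are those of Table 1.1 (Theorem 5.6).

**Table 1.1** Worst-case number of calls to a partially inexact oracle, up to a factor $O(\Lambda^2)$

| Variant | GGM level | Modified level |
|---|---|---|
| (R) original method, with resets | $B\chi^5$ | $B\chi^3$ |
| (A) any implementation of [5, Alg. 5.1] | $B\chi^4$ | $B\chi^3$ |
| (F) original method without resets | $(B+\chi)\chi^3$ | $B\chi^2$ |

With an exact oracle, the upper bounds of the last column hold for either level. Thus inexact null steps, which do not affect termination, cost the original method a factor $\chi^2$. The modified level removes this factor.

Efficiency estimates for proximal bundle methods go back to [4]; see [1, 2, 7] for later ones. The closest to our setting is [6], where descent steps are also triggered by a fixed model gap. These works use exact oracles and do not have the GGM stepsize control. By [5, Rem. 4.2(3)], the estimates of [4] carry over to partially inexact oracles under the classical descent test. Level methods for such oracles are analyzed in [9], and a general convergence theory is given in [10]. We know of no earlier complexity bound, upper or lower, for the GGM method. Our estimate for a single null step is the standard one of [1, 4], and answering with unused coordinates is a device of [8].

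The method is stated in §2, and its termination is studied in §3. Upper bounds are derived in §4, and the matching examples are built in §5.

## 2 The GGM method

### 2.1 The method and its variants

We omit the iteration index.

**Algorithm 2.1**

**Step 0** (*Initialization*). Choose $u^1\in C$, positive $\tau_p,\tau_\epsilon,t_{\max}$, and $\sigma>1$, $\kappa_0\in(0,1)$, $\kappa\in(0,1]$. Put $\rho:=(1-\kappa_0)\tau_p^2$. Obtain a cut $\hat l$ by calling the oracle with $(u^1,\infty)$. Set $\hat u:=u^1$, $\check f:=\hat l$ and $t:=t_{\max}$.

**Step 1** (*Subproblem*). Let $u^+$ minimize $\check f+|\cdot-\hat u|^2/(2t)$ over $C$, with optimal value $\phi$. Set
$$p:=(\hat u-u^+)/t,\qquad v:=f(\hat u)-\check f(u^+),\qquad \epsilon:=v-t|p|^2 .$$
Take $\hat g\in\partial\check f(u^+)$ with $p-\hat g$ normal to $C$ at $u^+$. Define the *aggregate* $\bar f:=\check f(u^+)+\langle\hat g,\cdot-u^+\rangle$.

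**Step 2** (*Subgradient test*). If $|p|>\tau_p$, go to Step 4.

**Step 3** (*Stop or reduction*). If $\epsilon\le\tau_\epsilon$, stop. Otherwise set $t:=t/\sigma$ and go to Step 1.

**Step 4** (*Oracle call*). Obtain a cut $l$ by calling the oracle at $u^+$ with
$$\lambda:=\check f(u^+)+\max\{\rho t,(1-\kappa)v\}.\tag{2.1}$$

**Step 5** (*Descent test*). If $l(u^+)\le\lambda$, set $\hat u:=u^+$ and $\hat l:=l$ (a *descent step*). Otherwise leave them unchanged (a *null step*).

**Step 6** (*Stepsize*). After a descent step, replace $t$ by a number in $[t,t_{\max}]$.

**Step 7** (*Model*). Replace $\check f$ by a convex function between $\max\{\bar f,l,\hat l\}$ and $f$. Go to Step 1.

*Remark 2.2* (1) In the notation of [5], $t_{\max}=t_1$, $\rho t=\gamma_k$ and $\kappa_0=\kappa_{\rm GGM}$. For $\kappa=1$, (2.1) is the *GGM level*. For $\kappa<1$, it is the *modified level* of [5, §7]. We write $\bar\kappa:=\min\{\kappa_0,\kappa\}$.

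(2) We distinguish three variants.

- **(A)** is the algorithm as stated, with arbitrary choices at Steps 6 and 7. Its smallest model $\max\{\bar f,l,\hat l\}$ is the *three-cut model*.
- **(F)** takes $t:=t_{\max}$ at Step 6 and $\check f:=\max\{\check f,l\}$ at Step 7.
- **(R)** is (F) with the *reset* $\check f:=\hat l$ at every reduction. This is the method of [3], as described in [5, §6.6].

(3) We use the exact initialization mentioned in [5, Rem. 6.3(2)]. Hence $\hat l(\hat u)=f(\hat u)$ throughout, by (1.2).

### 2.2 Basic estimates

A *stage* is a maximal sequence of executions of Step 1 separated only by null steps. Put
$$z:=\frac{f(\hat u)-\phi}{t}=\frac\epsilon t+\frac{|p|^2}2,\qquad \delta:=l(u^+)-\check f(u^+).$$

**Lemma 2.3** *In every variant the following hold.*

(1) *$f(u)\ge\bar f(u)\ge\check f(u^+)+\langle p,u-u^+\rangle$ for $u\in C$, and $0\le\epsilon\le tz\le v$.*

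(2) *$t|p|^2\le v\le t|p|\,|\nabla\hat l|$. After a reduction, $t>\tau_\epsilon/(\sigma\tau_p|\nabla\hat l|)$.*

(3) *A descent step lowers $f(\hat u)$ by $v-\delta\ge\bar\kappa v\ge\bar\kappa t\tau_p^2$.*

(4) *If $|\nabla l|,|\hat g|\le G$ at a null step, then $z$ falls by at least $\alpha\delta/t-2\alpha^2G^2$, for every $\alpha\in[0,1]$.*

*Proof* (1) The first claim holds because $p-\hat g$ is normal to $C$. Taking $u=\hat u$ gives $\epsilon\ge0$, and the rest follows from the definitions.

(2) Since $\check f\ge\hat l$, we have $v\le\hat l(\hat u)-\hat l(u^+)\le t|p|\,|\nabla\hat l|$. Just before a reduction, $\tau_\epsilon<\epsilon\le v$ and $|p|\le\tau_p$.

(3) At Step 4 we have $v\ge t\tau_p^2$, so $\rho t\le(1-\kappa_0)v$. Thus a descent step has $\delta\le(1-\bar\kappa)v$.

(4) By (1), the new model at $u\in C$ is at least
$$\bar f(u)+\alpha(l-\bar f)(u)\ge\check f(u^+)+\langle p,u-u^+\rangle+\alpha\delta-2\alpha G|u-u^+| .$$
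Adding $|u-\hat u|^2/(2t)$ to the right side gives
$$\phi+\alpha\delta-2\alpha G|u-u^+|+|u-u^+|^2/(2t)\ \ge\ \phi+\alpha\delta-2\alpha^2G^2t.\qquad\square$$

The stepsize bound in (2) is of order $\tau_\epsilon/(G\tau_p)$, whereas that of [5, Lem. 6.1] is of order $\tau_\epsilon/G^2$. This improvement is needed to get the right exponents.

## 3 Finite termination

In this section $f$ need not be Lipschitz, and the oracle need not be locally bounded.

**Theorem 3.1** (1) *Suppose that $f(u)+s|u|$ is bounded below on $C$ for some $s\in[0,\sqrt{\bar\kappa}\,\tau_p)$; for instance, $f_*>-\infty$. Then every variant of Algorithm 2.1 stops.*

(2) *For every $s>\sqrt{\bar\kappa}\,\tau_p$, there are a polyhedral $f\ge-s|\cdot|$ on $C=\mathbb R^3$, a starting point and an exact oracle for which variant (A) with the three-cut model never stops.*

*Proof* (1) By Lemma 2.3(2), each center has finitely many stages, and its trial points are bounded. At a null step, $l$ and $\bar f$ are cuts with values at least $\hat l(u^+)$ at $u^+$. Their slopes therefore have norm at most $\max_{|e|=1}f(u^++e)-\hat l(u^+)$, which is bounded during the stage. Since $\delta>\rho t$, Lemma 2.3(4) shows that $z\ge0$ falls by a fixed amount at each null step. So every stage is finite.

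Suppose that there are infinitely many centers $\hat u^0,\hat u^1,\dots$. Let $t_j,p^j,v_j$ belong to the step from $\hat u^{j-1}$ to $\hat u^j$. Put $\Delta_j:=f(\hat u^0)-f(\hat u^j)$ and $r_j:=|\hat u^j-\hat u^0|$. Lemma 2.3(1) with $u=\hat u^0$ gives
$$r_j^2-r_{j-1}^2\le2t_j\langle p^j,\hat u^0-\hat u^j\rangle\le2t_j(\Delta_{j-1}+v_j).$$
By Lemma 2.3(3), $\bar\kappa t_j\tau_p^2\le\bar\kappa v_j\le\Delta_j-\Delta_{j-1}$. Summing, and using $2\Delta_{j-1}(\Delta_j-\Delta_{j-1})\le\Delta_j^2-\Delta_{j-1}^2$, we obtain
$$\bar\kappa r_j^2\le\Delta_j^2/\tau_p^2+2t_{\max}\Delta_j .\tag{3.1}$$
If $\Delta_j$ were bounded, then so would be the centers and their subgradients $\nabla\hat l$. Lemma 2.3(2) would give $\inf t_j>0$, and Lemma 2.3(3) would give $\Delta_j\to\infty$. Hence $\Delta_j\to\infty$ in any case. By assumption $\Delta_j\le sr_j+\text{const}$, which contradicts (3.1).

(2) Let $b^2:=\max\{\rho,(1-\kappa)s^2/\kappa\}$ with $b>0$, so that $s^2+b^2>\tau_p^2$. Put $t=t_{\max}$, $r:=tb/2$ and
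$$f(x,y):=sx+b\|y\|_\infty,\qquad y\in\mathbb R^2.$$
Start from $y=(r,r)$. At the vertices $(r,r)$, $(-r,r)$, $(-r,-r)$, $(r,-r)$, let the oracle return $sx$ plus $by_1$, $by_2$, $-by_1$, $-by_2$, respectively.

The proximal step for each of these cuts leads to the next vertex. There the preceding cut, which is the aggregate, has the same value. So this step solves the subproblem, with $|p|^2=s^2+b^2$, $v=t|p|^2$ and $\delta=tb^2\le\max\{\rho t,(1-\kappa)v\}$. Every step is a descent step. ∎

*Remark 3.2* Part (1) also holds for the inexact initialization of [5] when the oracle is locally bounded. Indeed, a first descent step occurs by [5, Lem. 6.4], and our proof applies from then on. Thus the boundedness of the center subgradients can be dropped from [5, Thm. 6.6(2)].

## 4 Upper bounds

From now on, $f$ is $G$-Lipschitz on $\mathbb R^n$ and $f(u^1)-f_*\le\Delta$. Every cut then has slope of norm at most $G$. The constants in $O$, $\Omega$ and $\Theta$ depend only on $\sigma,\kappa_0,\kappa$.

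### 4.1 The length of a stage

**Lemma 4.1** (1) *A stage that starts with $z=z_0$ has at most $8G^2z_0/\rho^2$ null steps, and $z_0\le G^2$.*

(2) *If $\kappa<1$ or the oracle is exact, then every stage has $O(\chi^2)$ null steps.*

*Proof* By Lemma 2.3(1,2), $|p|\le G$ and $z\le G|p|\le G^2$. Also $\delta\le f(u^+)-\hat l(u^+)\le2G^2t$. We may thus take $\alpha=\delta/(4G^2t)$ in Lemma 2.3(4). So a null step lowers $z$ by at least $(\delta/t)^2/(8G^2)$. Since $\delta/t>\rho$, this proves (1).

If $\kappa<1$, put $\zeta:=z$ and $c:=1-\kappa$. A null step has $\delta>cv\ge ct\zeta$. If instead the oracle is exact, let $\phi^*$ be the optimal value of the subproblem for $\check f=f$, and put $\zeta:=(\phi^*-\phi)/t$ and $c:=1$. Then
$$\delta=f(u^+)+t|p|^2/2-\phi\ge t\zeta .$$
In both cases $\zeta\ge0$ differs from $z$ by a constant during the stage, and $\delta/t\ge c(\zeta+\rho)/2$. Hence each null step raises $1/(\zeta+\rho)$ by at least $c^2/(32G^2)$. This quantity never exceeds $1/\rho$. ∎

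### 4.2 Summing over the stages

**Theorem 4.2** *Suppose that $B\ge1$, $\chi\ge1$ and $t_{\max}\tau_p^2\ge\tau_\epsilon$. Then the number of oracle calls is*

(1) *$O(\Lambda B\chi^5)$ for (R), $O(\Lambda B\chi^4)$ for (A), and $O(\Lambda B\chi^3+\chi^4)$ for (F);*

(2) *$O(\Lambda B\chi^3)$ for (R) and (A), and $O(\Lambda^2B\chi^2)$ for (F), if $\kappa<1$ or the oracle is exact.*

*Proof* By Lemma 2.3(2), all stepsizes exceed $t_{\min}:=\tau_\epsilon/(\sigma G\tau_p)$. So each center has at most $\Lambda$ stages. Let $t_j,p^j,v_j$, $j=1,\dots,D$, belong to the descent steps. Lemma 2.3(3) gives
$$\sum_jv_j\le\frac\Delta{\bar\kappa},\qquad V:=\sum_j\frac{v_j}{t_{\min}}=O(BG\tau_p),\qquad D\le\frac V{\tau_p^2}=O(B\chi).\tag{4.1}$$
Thus there are $O(\Lambda B\chi)$ stages. Lemma 4.1 now yields the bounds for (R) in (1) and for (R) and (A) in (2).

For the other bounds we need two estimates of $z_0$. First, a reduction without a reset does not decrease $\phi$. Since $z\le G\tau_p$ just before it, the next stage has
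$$z_0\le\sigma G\tau_p.\tag{4.2}$$
Second, consider the center produced by the $j$th descent step, and suppose that the model majorizes the aggregate of that step. By Lemma 2.3(1,3), $\check f\ge f(\hat u)-v_j+\langle p^j,\cdot-\hat u\rangle$ on $C$. Therefore
$$tz\le v_j+\frac t2|p^j|^2\le v_j\Bigl(1+\frac t{2t_j}\Bigr),\qquad z\le\frac{2v_j}{t_{\min}}.\tag{4.3}$$

In (A), estimate (4.3) applies right after each descent step. The sum of $z_0$ over all stages is thus at most
$$G^2+2V+(D+1)\Lambda\sigma G\tau_p=O(\Lambda BG^2).$$
In (F), it applies to every stage after the first descent step. The sum is then at most
$$G^2+\Lambda\sigma G\tau_p+2\Lambda V=O(G^2+\Lambda BG\tau_p).$$
Lemma 4.1(1) completes the proof of (1).

Finally, in (F) the stepsize takes at most $\Lambda$ values. Among any $\lceil\Lambda\rceil$ consecutive indices $j<D$, one therefore has $t_{j+1}\le t_j$. Consider such a $j$. If $t_{j+1}=t_{\max}$, then $v_j\ge t_{\max}\tau_p^2\ge\tau_\epsilon$. Otherwise a reduction from $\sigma t_{j+1}$ occurred between the two descent steps, and (4.3) gives $\tau_\epsilon<\epsilon\le v_j(1+\sigma/2)$. By (4.1) there are $O(B)$ such indices. So $D=O(\Lambda B)$, there are $O(\Lambda^2B)$ stages, and Lemma 4.1(2) applies. ∎

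## 5 Lower bounds

Throughout this section we assume that
$$B\ge c_0,\qquad\chi\ge c_0,\qquad t_{\max}\tau_p^2\ge c_0\tau_\epsilon,\tag{5.1}$$
where $c_0=c_0(\sigma,\kappa_0,\kappa)$ is sufficiently large. Rescaling $u$ changes none of the quantities in (1.4) and (5.1). So we may take $G=2$, and then $\tau:=\tau_p=2/\chi$ is small.

### 5.1 A valley with slope just below the tolerance

Our examples lead the method down a long valley. The walls of the valley force the stepsize down again after every descent step. Put
$$\theta:=\frac{\sqrt\rho}{12\sigma},\qquad s:=\sqrt{\tau^2-\theta^2},\qquad a:=4\tau_\epsilon,\qquad\rho':=\max\Bigl\{\rho,\frac{(1-\kappa)s^2}\kappa\Bigr\}.$$
Then $\theta=\Theta(\tau)$ and $\rho'=\Theta(\tau^2)$. By (5.1), $a/(t_{\max}\tau^2)$ is small.

Let $C$ be the whole space, $u=(x,y)$ with $x\in\mathbb R$, and $u^1=0$. All returned cuts will have the form $sx+l(y)$, and we name them by their $y$-parts. The model is $sx+\check h(y)$, and the center cut vanishes at the center $\hat y$. Thus $p=(s,q)$ and $y^+=\hat y-tq$, where $q$ is characterized by $q\in\partial\check h(y^+)$. With $m:=\check h(y^+)\le0$, we have
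$$\epsilon=-m-t|q|^2,\qquad v=ts^2-m,\qquad |p|\le\tau\iff|q|\le\theta.\tag{5.2}$$
The level for $l(y^+)$ is $\max\{m+\rho t,\ \kappa m+(1-\kappa)ts^2\}$. Consequently,
$$l(y^+)\ge\kappa m+t\tau^2\ \text{ gives a null step;}\tag{5.3}$$
$$l(y^+)=0\ \text{ gives a descent step if and only if }-m\le\rho't.\tag{5.4}$$

**Lemma 5.1** *Let $T>0$ and $D:=\lfloor\Delta/(T\tau^2)\rfloor$. Suppose that a list of prescribed answers leads to $D$ descent steps, all with $t\le T$, and that each center cut vanishes at its center. Let $h$ be a polyhedral $\frac32$-Lipschitz function that majorizes these answers and vanishes at these centers. Then the answers satisfy (1.2) for*
$$f(x,y):=\max\{-\Delta,\ sx+h(y)\},\tag{5.5}$$
*which is $2$-Lipschitz and has $f(0)-\min f=\Delta$.*

*Proof* Every answer is a cut of $f$, and at a null step it exceeds the level. At each center, $sx\ge-DTs^2\ge-\Delta$, so the center cut is exact. ∎

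If the prescribed cuts are listed among the pieces of $f$, these answers are those of the scanning oracle of §1, with a suitable order at each call.

### 5.2 Exact answers for variants (R) and (F)

In a sufficiently large dimension, take
$$h(y):=\max_i\max\{y_i,\,-y_i-2a\}.\tag{5.6}$$
We call $-y_i-2a$ the *mirror* of $y_i$. A model that contains both is at least $-a$ everywhere. A coordinate is *fresh* if it has not appeared in any answer, in which case it is zero at the center and at the trial point.

Let $M:=\lceil1/\rho'\rceil$. Let $t_*$ be the largest of the numbers $t_{\max}\sigma^{-i}$ below $a/\theta$. Then
$$\theta<\frac a{t_*}\le\sigma\theta,\qquad\theta\le\frac1{8\sigma\sqrt M},\qquad\frac{t_*}M\le\rho't_*=O(\tau a).\tag{5.7}$$

**Proposition 5.2** *For either level, an exact oracle for (5.5)–(5.6) can force $\Omega(B\chi^3)$ calls in (R) and $\Omega(B\chi^2)$ calls in (F).*

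*Proof* Whenever $h(y^+)=0$, including the initial call, the oracle returns a fresh $y_i$.

Call the state *clean* if the following hold:

- $t$ is one of the numbers $t_{\max}\sigma^{-i}\ge t_*$;
- the center cut is $y_j$, with $\hat y_j=0$;
- either the model is $y_j$ alone, or its other cuts do not involve $y_j$, are at most $-a$ at $\hat y$, and include some $y_i$ together with its mirror.

The initial state is clean. All centers will have their coordinates in $[-a,0]$.

*Reductions from a clean state.* If the model is $y_j$ alone, then $y_j^+=-t$. The exact answer is the mirror of $y_j$, with value $t-2a$, and it gives a null step by (5.3). Once the model contains a mirror pair, the solution is $q=(a/t)e_j$, with $\epsilon=a-a^2/t>\tau_\epsilon$. By (5.2), the method reduces $t$ until $t=t_*$. In (R), the mirror is returned again after each reset.

*The stage with $t=t_*$.* Suppose that the model contains a mirror pair and $k\le M$ cuts $y_i$ with $\hat y_i=0$. The solution lowers these $k$ coordinates to $m=-\min\{a,t/k\}$ and changes no others. Indeed, the corresponding $q$ is a convex combination of their unit vectors and, when $m=-a$, of the subgradient $0$ supplied by the mirror pair. We have $|q|\ge\min\{a/t,k^{-1/2}\}>\theta$ and $h(y^+)=0$. By (5.4) and (5.7), a null step occurs for $k<M$ and a descent step for $k=M$. Let $J\ni j$ be the set of these $M$ coordinates, and let $y_{j'}$ be the new center cut.

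*The next center.* Let $w_i:=\hat y_i+a$ for $i\in J\cup\{j'\}$, and $w_i:=0$ otherwise. The nonzero entries lie in $[a/2,a]$, so
$$a\sqrt M/2\le|w|\le a\sqrt{M+1}.$$
For $t\ge2(M+1)a$, the same optimality check gives
$$q=w/t,\qquad m=-a,\qquad\epsilon=a-|w|^2/t\ge a/2>\tau_\epsilon.\tag{5.8}$$
By (5.1), this applies at $t=t_{\max}$, where also $|q|\le\theta$. So a reduction occurs.

In (R), the reset restores a clean state. All descent steps have $t=t_*=O(\tau_\epsilon/\tau)$, and each takes at least $M$ calls. Lemma 5.1 allows $\Omega(B\chi)$ of them.

In (F), reductions continue down to the largest $t^*=t_{\max}\sigma^{-i}$ below $|w|/\theta$. Formula (5.8) remains valid, because $t^*\ge|w|/(\sigma\theta)\ge4aM$. As $a\le\rho't^*$, the next call gives a descent step. It puts the coordinates in $J\cup\{j'\}$ at $-a$, so the state is clean again. All descent steps have $t=O(\tau_\epsilon/\tau^2)$. Lemma 5.1 allows $\Omega(B)$ of them, and every other one takes at least $M$ calls.

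At every oracle call, $sx+h(y)$ is at least its value at the next center. Hence the answers are exact for (5.5) as well. Since $M=\Theta(\chi^2)$, the proof is complete. ∎

### 5.3 Inexact answers on the same function

We now keep the function and the descent steps of §5.2 and change only the null steps.

**Proposition 5.3** *For $\kappa=1$, a partially inexact oracle for (5.5)–(5.6) can force $\Omega(\Lambda B\chi^5)$ calls in (R) and $\Omega((B+\chi)\chi^3)$ calls in (F).*

*Proof* Here $\rho'=\rho$. At each clean center, reserve the block $J\ni j$ in advance, and write $\bar y_J:=M^{-1}\sum_{i\in J}y_i$. A *decoy* is an affine function
$$c+\tfrac12(y_i+\bar y_J),$$
where $i$ is a fresh coordinate used for nothing else, and $c$ is chosen so that the value at $y^+$ is $m+2\rho t$. A decoy gives a null step, and it is a cut of $h$ when $c\le0$.

All slopes have $\ell_1$-norm at most $1$. Hence $\bar y_J\ge-t/M\ge-\rho t$ at $y^+$, and
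$$c\le m+3\rho t.\tag{5.9}$$
At the point $y^+-4\rho te_i$, the model enlarged by the decoy still has value $m$. Therefore
$$\text{a decoy raises the optimal value }m+t|q|^2/2\text{ by at most }8\rho^2t.\tag{5.10}$$

*Variant (R).* In each stage that starts with the model $y_j$, first return $\lfloor1/(64\rho^2)\rfloor$ decoys. The optimal value starts at $-t/2$, so $m\le-3t/8$ throughout, by (5.10). Since $y_j^+\le m$, we have $q_j\ge3/8>\theta$, and the oracle is called each time. By (5.9), $c\le-a$.

Next return the mirror of $y_j$. Its value is at least $3t/8-2a$, so it gives a null step. From then until the next reset, the decoys are at most $-a$ at the subproblem solutions of §5.2, so they do not change these solutions. We continue with the answers of §5.2.

Each center has at least $\log_\sigma(t_{\max}/t_*)=\Lambda-O(1)=\Omega(\Lambda)$ such stages. With $\Omega(B\chi)$ centers, this gives $\Omega(\Lambda B\chi^5)$ calls. The first stage is the same in (R) and (F), so we also obtain $\Omega(\chi^4)$ calls for (F).

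*Variant (F).* From a clean state, proceed as in §5.2 until $t=t_*$. The optimal value is then $-a+a^2/(2t)\le-7a/8$. Return
$$\lfloor a/(64\rho^2t_*)\rfloor=\Omega(\chi^3)$$
decoys. By (5.10), (5.9) and (5.7), we have $m\le-3a/4$ and $c\le-a/2$ throughout.

We check that $|q|>\theta$ meanwhile. If $y_j^+\le-a$, then $q_j\ge a/t>\theta$. Suppose instead that $y_j^+>-a$, so that $m>-a$. The subproblem does not move the coordinates that occur in the cuts from earlier centers. Indeed, restoring them would shorten the step and leave those cuts at most $-a$. Thus only $y_j$ and the current decoys can be active. The coefficients of each of them over $J$ sum to at least $1/2$, so $|q|\ge1/(2\sqrt M)>\theta$.

Now return the cut $\bar y_J$. Its value is at least $-\rho t>m+\rho t$, so this is a null step. Wherever its own coordinate is zero, each decoy is at most $\frac12(-a+\bar y_J)$, and hence is dominated by the other cuts. The vectors $q$ for $k=M$ and in (5.8) are constant on $J$. So they remain subgradients when the single cut $\bar y_J$ replaces the cuts $y_i$, $i\in J\setminus\{j\}$.

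The next two descent steps are therefore those of §5.2. After them $\bar y_J=-a$, the decoys are at most $-a$, and the state is clean. This cycle can be repeated $\Omega(B)$ times, which gives $\Omega(B\chi^3)$ calls. ∎

### 5.4 The three-cut model in four variables

We turn to variant (A), with the three-cut model and $t:=t_{\max}$ at Step 6. Let $y\in\mathbb R^3$. The centers $\hat y$ will run around the vertices of a square $Q$ of side $6a$, one of which is $0$. Let $e_*$ be a unit normal to its plane.

At the current vertex, write $d:=y-\hat y$. Let the next vertex be $d=-6ae$ and the previous one $d=6ae'$, where $e$ and $e'$ are orthonormal. The center cut is $\langle e,d\rangle$, which is nonpositive on $Q$. The aggregate is $\bar h(d)=\langle q,d\rangle-\epsilon$. The next lemma lets the oracle steer it.

**Lemma 5.4** *Given $q'$, put*
$$r:=|q-q'|,\qquad\epsilon':=\epsilon+t\langle q-q',q'\rangle,\qquad\bar h'(d):=\langle q',d\rangle-\epsilon'.$$
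*Suppose that $0<r\le1$ and $t\langle e,q'\rangle\ge\epsilon'+t|q'|^2$. Then $l:=\bar h+(\bar h'-\bar h)/r$ has slope of norm at most $|q|+1$, and its value at the trial point is $m+tr$. If $l$ is returned at a null step, the next aggregate is $\bar h'$.*

*Proof* We have $(\bar h'-\bar h)(d)=\langle q'-q,d+tq'\rangle$, which gives the slope bound and the value at $d=-tq$. At $d=-tq'$, the functions $\bar h$, $\bar h'$ and $l$ agree, and by assumption they are not below the center cut. Since $q'=(1-r)q+r\nabla l$, this point solves the next subproblem. ∎

**Proposition 5.5** *In dimension four, a partially inexact oracle can force this implementation of (A) to make $\Omega(B\chi^4)$ calls if $\kappa=1$, and $\Omega(B\chi^3)$ calls if $\kappa<1$.*

*Proof* We prescribe the answers at one vertex in four phases. Every answer will be nonpositive on $Q$ and have slope of norm at most $3/2$.

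*Phase 1: lowering the model.* Here $t=t_{\max}$. The aim is a model with minimum value $-a$, attained within distance $3a$ of the center. At the first center it suffices to return the constant $-a$, which gives a null step by (5.3).

At later centers, Phase 4 will have left the model
$$\max\{\langle e,d\rangle,\ b\langle e',d\rangle-6ab\},\qquad2\theta<b<\sqrt\rho.\tag{5.11}$$
Both pieces are active at the solution, which is
$$q=(1-\alpha)be'+\alpha e,\qquad\alpha=\frac{b^2+6ab/t}{1+b^2}\le2b^2 .$$
Thus $m=-t\alpha$, $0\le\epsilon\le6ab\le a/2$ and $|q|>\theta$. For $q':=\frac b2e'+\mu e$ with $0\le\mu\le b$, we have
$$\epsilon'=\epsilon+t\bigl[b^2/4-\mu^2+O(b^3)\bigr].$$
Since $a/(tb^2)$ is small, some $\mu\in(b/4,b)$ gives $\epsilon'=a$. Then $b/4\le r\le2b$ and $t\mu\ge a+t|q'|^2$, so Lemma 5.4 applies. Its cut has value at least $tb/4-2tb^2\ge t\tau^2$ at the trial point, and hence gives a null step. Its value at the center is at most $-a/(4b)$, so it is negative on $Q$.

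As $|q'|>\theta$, the oracle is called again. It returns
$$-2\tau^2\langle q',d\rangle/|q'|^2-a.$$
This cut has slope $O(\tau)$, so it is negative on $Q$. Its value $2t\tau^2-a$ at the trial point gives a null step. The model is now the maximum of this cut, $\langle q',d\rangle-a$ and $\langle e,d\rangle$. It is at least $-a$ everywhere, with equality at $d=-ae+(2a\mu/b)e'$, where $|d|\le3a$.

*Phase 2: reductions.* For this model and any $t$,
$$-a+t|q|^2/2\le m+t|q|^2/2\le-a+9a^2/(2t).$$
Hence $|q|\le3a/t$ and $\epsilon\ge a-9a^2/t$. For $t\ge90a$ we get $-m\ge\epsilon\ge0.9a>\tau_\epsilon$, and the center cut gives $|q|\ge-m/t\ge0.9a/t$. So the method does not stop. It reduces $t$ and reaches Step 4 with
$$a/(2\sigma\theta)<t<3a/\theta.$$
Redefine $b:=6a/t$. Then $2\theta<b<\sqrt\rho$, $t\tau>6a$ and $t\tau^2=O(\tau a)$.

*Phase 3: zigzagging.* Put
$$\omega:=\frac{4\tau^2}\kappa,\qquad q^\pm:=\tau e\pm\omega e_*,\qquad E:=\begin{cases}a/2&\text{if }\kappa=1,\\5\omega t/4&\text{if }\kappa<1.\end{cases}$$
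Return $\langle q^+,d\rangle-E$, which is negative on $Q$. Its value at the trial point is $-E+O(\tau a)$, so (5.3) gives a null step. At $d=-tq^+$, this cut is at least $-a/2-O(\tau a)$, the aggregate is at most $-0.9a+O(\tau a)$, and the center cut is below $-6a$. Hence the next solution has $q=q^+$ and $\epsilon=E$.

As long as $\epsilon\ge t\omega$, use Lemma 5.4 to switch between $q^+$ and $q^-$. Its hypothesis holds because $t\tau>6a$. Each switch has $r=2\omega$ and lowers $\epsilon$ by $2t\omega^2$. On the plane of $Q$, its cut equals $\tau\langle e,d\rangle-\epsilon+t\omega$, which is nonpositive on $Q$.

Each switch is a null step. Indeed, $\delta=2\omega t>\rho t$, and for $\kappa<1$ we also have
$$v=ts^2+t|q|^2+\epsilon\le3t\tau^2+5\omega t/4\le\delta .$$
The number of switches is at least $(E-t\omega)/(2t\omega^2)$. This is $\Omega(\chi^3)$ if $\kappa=1$, and $\Omega(\chi^2)$ if $\kappa<1$.

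*Phase 4: descent.* Now $m\le-\epsilon\le-t\omega/2$, so $\kappa m+t\tau^2\le-t\tau^2$. Return $b\langle e,d\rangle$. Its value $-tb\tau$ at the trial point gives a null step by (5.3). At $d=-tbe=-6ae$ it is the largest of the three cuts. So this vertex is the next trial point, with $|q|=b>\theta$ and $-m=tb^2<\rho t$. Return the center cut of that vertex. By (5.4) a descent step occurs, and the new model has the form (5.11).

Finally, apply Lemma 5.1 with $T=3a/\theta$, taking for $h$ the maximum of the returned cuts. It allows $\Omega(B\chi)$ descent steps. ∎

### 5.5 Synthesis

Fix a variant and its parameters. Let $N$ be the supremum of the number of oracle calls over all dimensions, all sets $C$, all $G$-Lipschitz convex $f$ with $f(u^1)-f_*\le\Delta$, all answers satisfying (1.2), and all choices that the variant leaves open.

**Theorem 5.6** *Under (5.1), Algorithm 2.1 satisfies the following bounds.*

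| Case | Lower bound on $N$ | Upper bound on $N$ |
|---|---|---|
| (R), $\kappa=1$ | $\Omega(\Lambda B\chi^5)$ | $O(\Lambda B\chi^5)$ |
| (A), $\kappa=1$ | $\Omega(B\chi^4)$ | $O(\Lambda B\chi^4)$ |
| (F), $\kappa=1$ | $\Omega(B\chi^3+\chi^4)$ | $O(\Lambda B\chi^3+\chi^4)$ |
| (R) or (A), $\kappa<1$ | $\Omega(B\chi^3)$ | $O(\Lambda B\chi^3)$ |
| (F), $\kappa<1$ | $\Omega(B\chi^2)$ | $O(\Lambda^2B\chi^2)$ |

*The lower bounds hold on unconstrained polyhedral problems that have solutions, and those for (A) hold in $\mathbb R^4$. If only exact oracles are allowed, then for every $\kappa\in(0,1]$ the upper bounds of the last two rows remain valid, and so do their lower bounds for (R) and (F).*

*Proof* Combine Theorem 4.2 with Propositions 5.2, 5.3 and 5.5. ∎

*Remark 5.7* (1) For the original method, the separation occurs on a single function with the same descent steps. The exact oracle of §5.2 takes $O(\chi^2+\Lambda)$ calls per descent step, and the inexact oracle of §5.3 takes $\Omega(\Lambda\chi^4)$.

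(2) Our oracles are adversarial. In [5, Tabs. 8.7–8.8], inexactness raises the average iteration count from 3901 to 4542 for GGM, and from 288 to 299 for its modified version. Our bounds do not explain the large difference between these two codes with an exact oracle.

(3) We leave open the remaining logarithmic gaps, the complexity of (R) and (F) in fixed dimension, and the case $s=\sqrt{\bar\kappa}\,\tau_p$ of Theorem 3.1.
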